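# Sample-Based Testers via the Birthday Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Ron proved that a $q$-query proximity oblivious tester, each of whose queries is almost uniformly distributed, can be turned into a tester that sees only $O(n^{1-1/q})$ random labeled samples. We give a simpler proof. The new tester runs many copies of the given one on a single stream of samples, and adopts the verdict of the first copy to be hit $q$ times. Every sample is made to hit every copy with the same probability, which has two consequences:

- The identity of the winning copy is independent of the coins of all copies, so correctness follows from one union bound.
- The number of samples is the waiting time for a $q$-fold birthday collision.

The proof covers adaptive testers, arbitrary ranges, and both one-sided and two-sided error. It also improves on the original dependence on the detection probability.

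**Keywords:** Property Testing, Sample-Based Testers, Proximity Oblivious Testers

## 1 Introduction

A property tester inspects a function at a few places and decides whether it has a given property or is far from having it. Usually the tester chooses these places. A *sample-based* tester [5] has no such choice, and sees only the values at independent and uniformly distributed elements of the domain. The main theorem of Goldreich and Ron [6] gives a general condition under which queries can be replaced by a sublinear number of samples. This paper presents a short and self-contained proof of that theorem.

### 1.1 From queries to a sublinear number of samples

Let $n$ denote the size of the domain and $\epsilon$ the proximity parameter. A *proximity oblivious tester* (POT) makes a constant number of queries, and its acceptance probability drops by at least $\varrho(\epsilon)$ on functions that are $\epsilon$-far from the property. It is *$\alpha$-fair* if each of its queries, considered on its own, equals any fixed element with probability at most $1/(\alpha n)$. The queries may be correlated and adaptive.

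**Theorem 1.1** (fair POTs yield sample-based testers): *Let $\Pi$ be a property having an $\Omega(1)$-fair $q$-query POT with detection probability $\varrho$. Then $\Pi$ can be tested using $O(n^{1-1/q}/\varrho(\epsilon)^{2+1/q})$ labeled samples. If the POT has one-sided error, then $\Pi$ can be tested with one-sided error using $O(n^{1-1/q}/\varrho(\epsilon))$ labeled samples.*

This implies Theorems 1.1 and 3.1 of [6], where the exponents of $1/\varrho(\epsilon)$ are $2+3/q$ in general and $1+3/q$ for one-sided error.

### 1.2 The idea of the proof

Start $m$ independent copies of the POT, and let each one wait until its next query shows up in the sample. A copy is always waiting for a single element, so the next sample advances it with probability exactly $1/n$. This is true whatever it is asking and whatever its verdict will be. Hence, if no two copies ever wait for the same element, the first copy to finish is an unbiased execution of the POT.

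Copies that wait for the same element would advance together and break this symmetry. We restore it by making them wait for distinct dummy elements instead. This may ruin many copies, but only the winner matters. If $m$ is a small fraction of $n$, then by fairness the winner is unlikely to share a query with any other copy. Finally, some copy is hit $q$ times after about $n/m^{1/q}$ samples, by the birthday paradox.

### 1.3 Related work

The closest work is the original proof [6, Sec. 3.1]. From it we keep the plan of emulating one execution of the POT and then repeating. We also keep the observation that two independent executions of a fair POT rarely intersect.

The emulation itself is different. In [6], the tester chooses uniformly among all coin sequences whose queries are covered by the sample. A second-moment calculation over pairs of coin sequences, including a negative-correlation estimate, shows that the number of covered sequences is concentrated (Claim 3.1.1 there). A lemma on almost regular bipartite graphs then shows that the chosen sequence is close to uniform (Claim 3.1.2 there). Neither step is needed here, because the chosen coin sequence is exactly uniform by construction.

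Related arguments occur in lower bounds for locally decodable codes. Katz and Trevisan [9] obtain the exponent $1-1/q$ for non-adaptive smooth decoders by finding many disjoint query sets. Deshpande *et al.* [2] treat adaptive decoders by the second moment method.

Later works dispense with fairness, for bounded alphabets and at the price of a weaker exponent. Fischer, Lachish and Vasudev [3] use generalized sunflowers, and Dall'Agnol, Gur and Lachish [1] combine these with the Hajnal–Szemerédi theorem. Goldberg, Gur and Saraogi [4] estimate output probabilities of decoders by a capped Horvitz–Thompson estimator, which is a weighted count of the covered executions. As described in [4, Sec. 2.3], the uncapped estimator is implicit in recent work of Carenini on non-adaptive testers. Even in the fair case, this route calls for a concentration bound on a sum of dependent variables. Our proof does not count covered executions, and needs no such bound.

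The waiting time for a $q$-fold collision is classical [10]. We include a short proof of the bound that we use, and claim no novelty for it. Equalizing rates by dummy events is also a familiar device, as in the uniformization of Markov chains. What is new here, to the best of our knowledge, is the reduction of the theorem to the birthday problem.

### 1.4 Organization

Section 2 contains the definitions. The entire proof is in Section 3.1, and Section 3.2 comments on its scope.

## 2 Preliminaries

A property is a set $\Pi=\bigcup_n\Pi_n$, where $\Pi_n$ consists of functions from a domain $D_n$ of size $n$ to an arbitrary range $R_n$. For $f:D_n\to R_n$, let $\mathrm{dist}(f,\Pi)$ be the smallest fraction of $D_n$ on which $f$ differs from a member of $\Pi_n$. We call $f$ *$\epsilon$-far* from $\Pi$ if $\mathrm{dist}(f,\Pi)>\epsilon$.

**Definition 2.1** (POTs [7, 8] and fairness [6]): *Let $\varrho:(0,1]\to(0,1]$ be non-decreasing, and let $c,\alpha\in(0,1]$. A* $q$-query POT *for $\Pi$, with* threshold $c$ *and* detection probability $\varrho$, *is a probabilistic oracle machine that is given $n$, makes at most $q$ queries to $f:D_n\to R_n$, and satisfies the following.*

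1. *If $f\in\Pi_n$, it rejects with probability at most $1-c$.*
2. *If $f\notin\Pi_n$, it rejects with probability at least $1-c+\varrho(\mathrm{dist}(f,\Pi))$.*

*It has* one-sided error *if $c=1$. It is* $\alpha$-fair *if, for every $f$, every $i\in[q]$ and every $x\in D_n$, the probability that its $i$-th query to $f$ is $x$ is at most $1/(\alpha n)$.*

**Definition 2.2** (sample-based testers [5]): *A* sample-based tester *for $\Pi$, of* sample complexity *$s=s(n,\epsilon)$, is a probabilistic algorithm that is given $n$, $\epsilon$ and $(x_1,f(x_1)),\ldots,(x_s,f(x_s))$, where the $x_t$'s are independent and uniform in $D_n$. It must accept with probability at least $2/3$ if $f\in\Pi_n$, and reject with probability at least $2/3$ if $f$ is $\epsilon$-far from $\Pi$. It has* one-sided error *if it accepts every $f\in\Pi_n$ with probability 1.*

For the usual error reduction we use Hoeffding's inequality: the average of $N$ independent 0-1 variables exceeds its mean by $\gamma$ or more with probability at most $e^{-2\gamma^2N}$, and likewise for falling below its mean.

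## 3 From POTs to sample-based testers

### 3.1 The main result

We prove Theorem 1.1 with an explicit dependence on $q$ and $\alpha$.

**Theorem 3.1** (Theorem 1.1, detailed): *If $\Pi$ has an $\alpha$-fair $q$-query POT with detection probability $\varrho$, then $\Pi$ has a sample-based tester of sample complexity*

$$O\!\left(\frac{q}{\alpha^{1/q}}\cdot\frac{n^{1-1/q}}{\varrho(\epsilon)^{2+1/q}}\right).$$

*If the POT has one-sided error, then the tester has one-sided error too, and the exponent $2+1/q$ can be replaced by $1$. The hidden constants are absolute.*

**Proof:** Let $T$ be the POT and $f$ the tested function, and let $r$ be the probability that $T$ rejects $f$. For a parameter $\delta\in(0,1)$, set

$$y=(\delta\alpha n/q^2)^{1/q},\qquad d=\max(1,\lfloor y\rfloor),\qquad m=d^q .$$

Then

$$m\le n,\qquad m-1\le \delta\alpha n/q^2,\qquad d\ge y/2. \tag{1}$$

For now, assume that the supply of samples is unlimited.

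**The race.** Start $m$ copies of $T$ with independent coins $\omega_1,\ldots,\omega_m$. Whenever a copy makes a query, it pauses, and the query is *pending* until it is answered. Repeat the following two steps.

1. Give each copy an element of $D_n$, called its *ticket*, so that the $m$ tickets are distinct. First, each copy that has a pending query not shared by any other copy gets this query as its ticket. Then the remaining copies get arbitrary unused elements, which is possible since $m\le n$.
2. Read the next sample $(x,f(x))$. If $x$ is the ticket of some copy, that copy is *hit*. If $x$ is also its pending query, give it the answer $f(x)$ and let it run on.

Stop as soon as some copy has been hit $q$ times, and call this copy the *winner*. The race *rejects* if and only if the winner has halted and rejected.

The analysis rests on one observation. Given any coins and any previous samples, the tickets are $m$ distinct elements and the next sample is uniform in $D_n$. Therefore:

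> $(\ast)$ For every fixing of $\omega_1,\ldots,\omega_m$, each sample hits copy $j$ with probability exactly $1/n$ for every $j\in[m]$, and otherwise hits no copy, independently of all earlier hits.

**Claim 3.1.1** *The race rejects with probability at least $(1-\delta)r$ and at most $r$.*

**Proof:** The winner is determined by the sequence of hits, whose distribution, by $(\ast)$, does not depend on the coins. So we may condition on the winner being copy $j$, and $\omega_1,\ldots,\omega_m$ remain independent and uniform. Since copies receive only correct answers, the race can reject only if $T$ rejects $f$ on coins $\omega_j$. The latter event has probability $r$, which gives the upper bound.

For the lower bound, fix any such $\omega_j$. Let $Q_\ell$ be the set of queries that $T$ makes on coins $\omega_\ell$ when given oracle access to $f$. Every pending query of copy $\ell$ lies in $Q_\ell$. By fairness, a union bound and (1),

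$$\Pr\Big[\,Q_j\cap\bigcup_{\ell\ne j}Q_\ell\ne\emptyset\,\Big]\;\le\;|Q_j|\cdot(m-1)\cdot\frac{q}{\alpha n}\;\le\;\delta .$$

If the intersection is empty, then the ticket of copy $j$ is its pending query for as long as it has one. In that case $q$ hits suffice for it to halt, and the race rejects. ■

**Claim 3.1.2** (the birthday bound): *The expected number of samples read by the race is at most $2qn/d$.*

**Proof:** Let the process of hits described in $(\ast)$ continue forever, and consider $q$ consecutive stages. A stage begins with a group of $k$ copies, and ends once $k/d$ distinct members of the group have been hit during that stage. These members form the next group. The first group consists of all $d^q$ copies. After $q$ stages one copy is left. It was hit in every stage, so the race is over by then.

While a stage lasts, at most $(k/d)-1\le k/2$ members have been hit in it (note that $k=1$ if $d=1$). Thus each sample hits a new member with probability at least $k/(2n)$, and the expected length of the stage is at most $(k/d)\cdot(2n/k)=2n/d$. ■

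**The sample-based tester.** Write $\rho=\varrho(\epsilon)$. The tester runs $N$ races, each with fresh coins and fresh samples.

- *The general case.* Take $\delta=\rho/2$ and $N=\lceil16/\rho^2\rceil$. By Claim 3.1.1, a race rejects with probability at most $1-c$ if $f\in\Pi_n$, and with probability at least $r-\delta\ge1-c+\rho/2$ if $f$ is $\epsilon$-far from $\Pi$. The tester rejects if and only if more than a $1-c+\rho/4$ fraction of the races reject. By Hoeffding's inequality, it errs with probability at most $e^{-2}$.
- *One-sided error.* Take $\delta=1/2$ and $N=\lceil4/\rho\rceil$. The tester rejects if and only if some race rejects. By Claim 3.1.1, it never rejects $f\in\Pi_n$, and it accepts an $\epsilon$-far function with probability at most $(1-\rho/2)^N\le e^{-2}$.

Finally, give the tester only $s=\lceil12Nqn/d\rceil$ samples, and let it accept if they run out. By Claim 3.1.2 and Markov's inequality, they run out with probability at most $1/6$. So the total error is at most $e^{-2}+1/6<1/3$, and one-sided error is preserved. Using $d\ge y/2$ and $q^{2/q}<3$, we get

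$$s=O\!\left(N\cdot\frac{q\,n^{1-1/q}}{(\delta\alpha)^{1/q}}\right).$$

The two settings of $\delta$ and $N$ give the two stated bounds. ■

### 3.2 On the scope of the argument

Fairness was used only in the union bound of Claim 3.1.1. There it suffices that each element is queried by $T$ with probability at most $q/(\alpha n)$, which is the smoothness condition of [9]. Adaptivity and repeated queries needed no separate treatment, since $(\ast)$ holds however the pending queries arise.

**Remark 3.2** (non-constant query complexity): *The proof uses only the gap between the rejection probabilities at the given $n$ and $\epsilon$, and its constants do not depend on $q$. Hence it also applies to an ordinary $\alpha$-fair tester that makes $q=q(n,\epsilon)$ queries. Take $c=2/3$ and $\rho=1/3$, or $c=1$ and $\rho=2/3$ for one-sided error. The resulting sample complexity is $O(q\,\alpha^{-1/q}\,n^{1-1/q})$; cf.* [6, Rem. 3.6].

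Goldreich and Ron also obtain a smaller exponent of $n$ under the stronger hypothesis that every $k\ge2$ queries are jointly almost uniform [6, Thm. 3.5]. We do not treat that variant here.
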